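\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cle}{\leq_{\mathcal K}}

\begin{document}

\title{Learning from Semi-Random $M$-Tuple Dominant Positive and Unlabeled Data: Statistical and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Learning from $M$-tuple dominant positive and unlabeled data (MDPU)} trains an instance classifier from tuples that hold at least as many positives as negatives. Its guarantees also require each tuple to be an i.i.d.\ sample conditioned on that event. This paper determines what can be learned when that model is dropped. Let $q=\lfloor M/2\rfloor+1$. We assume that $N$ unidentified tuples each contain $q$ genuine draws from the positive class. An adversary chooses all other instances and any number of further tuples, subject only to dominance. The unbiased risk estimator then loses all information. Nevertheless, every target in a class of VC dimension $d$ can be learned to error $\eps$, without the class prior, from $N=O(d\log(1/\eps)/\eps^{q})$ such tuples, and this order is optimal for each fixed $M$. For linear-in-parameter models with $D$ features, a semidefinite program succeeds under every data distribution with $N=\tilde O((\sqrt D/\eps)^{q})$. A statistical query lower bound matches this up to logarithmic factors for large $D$. Pairs and triples are therefore efficiently learnable from nearly linearly many tuples, and a statistical--computational gap opens at $M=4$. Both lower bounds hold for an annotator who departs from the original model only by discarding an $O(M\eps)$ fraction of the tuples.
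\end{abstract}

\section{Introduction}
Annotating every instance in a large collection is often infeasible, while a coarse statement about a group of instances is cheap. \emph{Weakly supervised learning} turns such statements into instance-level classifiers. \emph{Positive-unlabeled (PU) learning} \cite{liu,kiryo} needs no negative labels. \emph{Unlabeled-unlabeled learning} \cite{lu} uses two samples with different class priors. \emph{Similarity-unlabeled learning} \cite{bao} uses pairs that share a label. \emph{Learning from label proportions} \cite{li} uses the number of positives in each bag.

Qin, Li, Hua and Yang \cite{qin} replaced that number by a single assurance: the positives in a tuple are not outnumbered. Their examples are a clinician who reports that most slices of a scan show a tumor, and an analyst who reports that most of a scene is flooded. They derive an unbiased risk estimator from a generative model in which a tuple is an i.i.d.\ sample conditioned on dominance. Later frameworks for tuple supervision \cite{huang,ntmp} also start from a fully specified tuple distribution.

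The applications supply the assurance but not the model. Slices of one patient are dependent, the negatives near a lesion are atypical, and annotators skip unclear cases. A basic question is thus whether dominance itself supports learning. There is reason for doubt. Once the tuples are flattened, half of the instances may be arbitrary, and a constant fraction of adversarial examples normally forces a constant error at every sample size \cite{kearnsli,blanc}.

This paper shows that no such error floor exists, because dominance limits the negatives in \emph{each} tuple. It then determines the cost in samples and in computation. With $q=\lfloor M/2\rfloor+1$ and $M$ fixed, the contributions are the following.
\begin{itemize}
\item We introduce a semi-random model that contains the model of \cite{qin} and allows dependent positives, adversarial instances and adversarial tuples. Its worst-case sample complexity at VC dimension $d$ is $\Theta(d\log(1/\eps)/\eps^q)$ (Theorems \ref{th:vc} and \ref{th:lower}).
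\item Our main result is a polynomial-time learner for linear-in-parameter models of dimension $D$. It needs $\tilde O((\sqrt D/\eps)^q)$ genuine tuples, with no dependence on the distribution or the conditioning of the features (Theorem \ref{th:sdp}).
\item Statistical query algorithms cannot improve on this bound by more than logarithmic factors (Theorem \ref{th:lower}). A reduction from Goldreich's generator gives evidence that an exponent linear in $M$ is needed by all efficient algorithms (Theorem \ref{th:prg}).
\item A small perturbation of the model of \cite{qin} removes all signal from every risk estimator whose terms involve at most $\lfloor M/2\rfloor$ instances of a tuple (Lemma \ref{lem:hard}).
\end{itemize}

Several ideas come from earlier work. Minimizing the number of positive predictions subject to covering the positives is the PU principle of Liu et al.\ \cite{liu}. Arora and Ge \cite{aroragE} showed that a bound on the errors in each batch makes noisy parities easy to learn. Meister and Valiant \cite{meister} studied finitely many Boolean items under constraints that exclude a pattern on small subsets, using a few verified labels. On a finite domain our problem is a semi-random independent set problem \cite{feige}. The hypergraph version of Khanna, Louis and Paul \cite{khanna} has random edges that meet the planted set, whereas our random edges avoid it. Our certificates adapt the spectral refutation of random constraints and tensors \cite{aow,barak,hss}. Those analyses treat uniformly sampled coordinates or Gaussian noise, while we need arbitrary features and the sharp dependence on $\eps$. The lower bounds use the method of \cite{fgrvx,fpv}, and \cite{dls} is an earlier example of extra data reducing training time.

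\textbf{Section II} reviews the background. \textbf{Section III} presents the model and its estimation error bound. \textbf{Section IV} gives the efficient method, and \textbf{Section V} the lower bounds. All proofs appear in the appendix.

\section{Preliminaries}
Throughout, $M\ge2$ is fixed, $k=\lfloor M/2\rfloor$ and $q=k+1$. The letters $C,c$ and the symbol $\lesssim$ stand for constants that depend only on $M$. We take $\eps,\delta\in(0,1/2]$ and make the usual measurability assumptions.

\subsection{Ordinary binary classification}
An example $(x,y)\in\mathcal X\times\{-1,+1\}$ has class priors $\pi_\pm$, positive class distribution $p_+$ and marginal distribution $p_U$. A classifier $g:\mathcal X\to\{-1,+1\}$ has risk $R(g)=\Pr(g(x)\ne y)$. Its negative region is $A_g=\{x:g(x)=-1\}$.

\subsection{Learning from MDPU data}
A tuple $(x^1,\dots,x^M)$ is \emph{dominant} if at most $k$ of its labels are negative. Equivalently, any $q$ of its instances include a positive. In \cite{qin}, tuples follow the law $p_{MDP}$ of $M$ independent examples conditioned on dominance. Each position then has law $\hat p=ap_++bp_-$, where $p_-$ is the negative class distribution and $a=1-b$ is determined by $\pi_+$ and $M$. For a loss $\ell$, write $\ell_\pm=\ell(g(x),\pm1)$. The estimator of \cite{qin} is the empirical version of
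\begin{equation}\label{eq:ure}
\frac{\pi_+\pi_-\,\E_{\hat p}[\ell_+-\ell_-]+\E_{p_U}[a\pi_-\ell_--b\pi_+\ell_+]}{a\pi_--b\pi_+}.
\end{equation}

\section{Learning From Semi-Random Dominant Positive and Unlabeled Data}

\subsection{Data Generation Process}
\begin{definition}\label{def:model}
A \emph{semi-random MDPU sample with $N$ genuine groups} consists of $n_U$ independent draws $x^U_i$ from $p_U$ and $n\ge N$ tuples $(x_s^1,\dots,x_s^M)$. Some $N$ distinct tuples contain groups $Z_1,\dots,Z_N\in\mathcal X^q$, which are i.i.d.\ from a law $\Gamma$ satisfying
\begin{equation}\label{eq:cover}
\Gamma(A^q)\ge p_+(A)^q\qquad\text{for every }A\subseteq\mathcal X .
\end{equation}
The groups are called \emph{independent} if $\Gamma=p_+^{\otimes q}$. Everything else may be chosen by an adversary who sees the groups and the unlabeled data. This includes the locations of the groups, which are hidden from the learner.
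\end{definition}

In the basic case all $n$ tuples are dominant, and Section III-B also allows exceptions. There is no upper limit on $n/N$, so almost all of the data may be adversarial.

The model of \cite{qin} is a special case. Given its labels, a tuple from $p_{MDP}$ has positives that are i.i.d.\ from $p_+$. Hence each tuple with a strict majority of positives contains an independent group. For odd $M$ this is every tuple. Condition \eqref{eq:cover} also admits dependence through a shared patient or through adjacency.

\begin{lemma}\label{lem:cover}
Condition \eqref{eq:cover} holds in each of the following cases.
\begin{enumerate}
\item The group is \emph{conditionally independent}: it is drawn from $p_\theta^{\otimes q}$ for a latent variable $\theta$, and $\E_\theta\, p_\theta=p_+$.
\item The group consists of $q$ consecutive states of a stationary reversible Markov chain with stationary law $p_+$ and a positive semidefinite transition operator.
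\end{enumerate}
\end{lemma}

\subsection{Dominance-Constrained Estimator}
Let $f:\mathcal X\to[0,1]$ be a score for the \emph{negative} class. Its total violation of dominance is
\begin{equation}\label{eq:W}
W(f)=\sum_{s=1}^n\ \sum_{J\subseteq\{1,\dots,M\},\,|J|=q}\ \prod_{j\in J}f(x_s^j).
\end{equation}
For a classifier put $W(g)=W(\one_{A_g})$. If $y=g^*(x)$ and all tuples are dominant, then $W(g^*)=0$. Each tuple that $g^*$ regards as non-dominant contributes at most $\binom Mq$. Given a class $\mathcal G$ and a budget $V\ge0$, define
\begin{equation}\label{eq:erm}
\hat g\in\arg\max\Big\{\sum_{i=1}^{n_U}\one[g(x_i^U)=-1]\ :\ g\in\mathcal G,\ W(g)\le V\Big\}.
\end{equation}
This rule uses neither $\pi_+$ nor $N$. In the noiseless case one takes $V=0$.

\subsection{Estimation Error Bound}
\begin{theorem}\label{th:vc}
Let $\mathcal G$ have VC dimension $d\ge1$, and suppose that
\[
N\ge C\,\frac{d\log(1/\eps)+\log(1/\delta)+V}{\eps^q},\qquad
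n_U\ge C\,\frac{d\log(1/\eps)+\log(1/\delta)}{\eps}.
\]
Then, with probability at least $1-\delta$, every $g^*\in\mathcal G$ with $W(g^*)\le V$ satisfies
\[
R(\hat g)\le4R(g^*)+\eps .
\]
\end{theorem}

For a noiseless target the error thus tends to zero against every adversary. However, \eqref{eq:erm} contains the maximum independent set problem even when $M=2$, so it does not yield an efficient method.

\section{Semidefinite Relaxation Method}
Let $\phi:\mathcal X\to\mathbb R^D$ be any feature map with $\E_{p_+}\|\phi\|^2<\infty$, and let $f_w(x)=\langle w,\phi(x)\rangle$. Such models represent exactly the indicator of $A_g$ for every classifier $g$ on $D$ cells. They do the same for every decision tree of depth $s$ on $p$ binary attributes, with $D\le(p+1)^s$.

We relax \eqref{eq:erm} in the moment hierarchy \cite{lasserre}, treating $w$ as a vector of indeterminates. A \emph{constraint factor} is a polynomial $f_w(x)$ or $1-f_w(x)$, where $x$ is an observed instance. Let $\mathcal K$ be the cone generated by the polynomials of degree at most $2q$ of the form
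\[
(\text{a square})\times(\text{a possibly empty product of constraint factors}).
\]
Call a linear functional $\pE$ on polynomials of degree at most $2q$ \emph{feasible} if
\begin{equation}\label{eq:sdp}
\pE[1]=1,\qquad \pE[P]\ge0\ \text{ for all }P\in\mathcal K,\qquad \pE[W(f_w)^2]\le V^2 .
\end{equation}
The method has two steps.
\begin{enumerate}
\item Find a feasible $\pE$ that maximizes $\sum_i\pE[f_w(x_i^U)]$ to within an additive error of $1$.
\item Put $\bar w=\pE[w]$. Output $\hat g_{SDP}(x)=-1$ if $f_{\bar w}(x)\ge1/2$, and $+1$ otherwise.
\end{enumerate}
The first step is a semidefinite program of size $(n+n_U+D)^{O(M)}$. As is customary, we disregard numerical precision and count it as polynomial time.

The analysis must handle features that are badly conditioned or heavy-tailed. The next lemma, based on Maronna's reweighting \cite{maronna}, normalizes any distribution by altering only a small part of it. The algorithm never computes this normalization.

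\begin{lemma}\label{lem:weight}
For every $\alpha\in(0,1)$ there are $D'\le D$, functions $\gamma:\mathcal X\to[0,1]$ and $u:\mathcal X\to\mathbb R^{D'}$, and a linear map $w\mapsto v\in\mathbb R^{D'}$ such that
\[
\langle v,u(x)\rangle=\gamma(x)f_w(x),\qquad \E_{p_+}[uu^\top]=I,\qquad \|u(x)\|^2\le D/\alpha,\qquad p_+(\gamma<1)\le\alpha .
\]
\end{lemma}

Let $\mu=\E_{p_+}u$. The mean and the second moment of the damped score $\gamma f_w$ on the positive class are the polynomials
\[
m=\langle\mu,v\rangle,\qquad Q=\|v\|^2 .
\]
The genuine groups force both to be small, wherever those groups are hidden.

\begin{lemma}\label{lem:cert}
Let the groups be independent, or let $M\le3$ and the groups be conditionally independent. Let $\alpha\le c$ and $\Lambda=\log(eND)$. Suppose that $N\ge\Lambda(\sqrt D/\alpha)^q$ and $V\le\alpha^qN$. Then, with probability at least $0.95$ over the groups, every feasible $\pE$ satisfies $\pE[m]\le C\alpha$ and $\pE[Q]\le C\alpha$.
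\end{lemma}

\begin{theorem}\label{th:sdp}
Let the groups be as in Lemma \ref{lem:cert}. Fix a score $f^*=f_{w^*}$ with values in $[0,1]$, and suppose that the tuples satisfy $W(f^*)\le V$. If
\[
N\ge C\Big(\frac{\sqrt D}{\eps}\Big)^{q}\log\frac D\eps+\frac{CV}{\eps^q},\qquad n_U\ge C\,\frac{D\log(1/\eps)}{\eps},
\]
then, with probability at least $0.9$,
\[
R(\hat g_{SDP})\le 8\,\E\big|f^*(x)-\one[y=-1]\big|+\eps .
\]
In particular, $R(\hat g_{SDP})\le\eps$ with $V=0$ when the model represents the label indicator and all tuples are dominant.
\end{theorem}

For pairs and triples, the two cases tested in \cite{qin}, we have $q=2$. There $\tilde O(D/\eps^2)$ groups suffice in polynomial time, even if every patient has a different positive distribution. For $M\ge4$, Theorem \ref{th:sdp} asks for a power $D^{q/2}$, while Theorem \ref{th:vc} is linear in the dimension. The next section shows that both bounds are of the right order.

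\section{Lower Bounds}

\subsection{A Hard Distribution}
Fix integers $d\ge1$ and $B\ge\max(125,4M)$, and put $\rho=1/B$ and $D=dB$. Let $p_U$ be uniform on $\mathcal X=\{1,\dots,d\}\times\{1,\dots,B\}$. For $\sigma\in\{1,\dots,B\}^d$, the target $g_\sigma$ is negative exactly on the $d$ points $(j,\sigma_j)$. These targets form a class of VC dimension $d$, and they are represented by the $D$ indicator features.

The multilinear extension of the dominance indicator is
\[
\mathrm{Dom}(t_1,\dots,t_M)=\sum_{|S|\le k}\ \prod_{i\in S}t_i\prod_{i\notin S}(1-t_i).
\]
The density of $p_{MDP}$ is proportional to $\mathrm{Dom}$ evaluated at the negative-label indicators. We evaluate it at the \emph{centered} indicators instead:
\[
\psi_\sigma(x)=\frac{\one[g_\sigma(x)=-1]-\rho}{1-\rho},\qquad
\Psi_\sigma(x^1,\dots,x^M)=\mathrm{Dom}\big(\psi_\sigma(x^1),\dots,\psi_\sigma(x^M)\big).
\]
Let $\E_0$ denote expectation under $p_U^{\otimes M}$, and let $p_\sigma$ have density $\Psi_\sigma$ with respect to that law.

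\begin{lemma}\label{lem:hard}
The measure $p_\sigma$ is a probability distribution on dominant tuples, with the following properties.
\begin{enumerate}
\item It arises from $p_{MDP}$ by retaining each tuple with a probability in $[1-2M\rho,1]$ that depends only on its number of negatives.
\item Any $k$ positions are i.i.d.\ from $p_U$.
\item $\big|\E_0[(\Psi_\sigma-1)(\Psi_{\sigma'}-1)]\big|\le8^M\big|\E_{p_U}[\psi_\sigma\psi_{\sigma'}]\big|^q$.
\item Outside an event of probability $0.01$, a sample of $100N$ tuples from $p_\sigma$ coincides with a semi-random sample with $N$ independent groups. For odd $M$, every tuple contains an independent group.
\end{enumerate}
\end{lemma}

By property 2, $\hat p=p_U$. Since $a\pi_--b\pi_+=\pi_--b=a-\pi_+$, expression \eqref{eq:ure} reduces to $\E_{p_U}[\pi_+\ell_++\pi_-\ell_-]$, which does not involve $\sigma$. The estimator of \cite{qin} and its ReLU and absolute value corrections therefore converge to a function that carries no information about the target. So does any average of terms that each involve at most $k$ instances of a tuple.

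\subsection{Sample Complexity and Statistical Query Complexity}
The oracle $\mathrm{VSTAT}(n)$ \cite{fgrvx} models averages over $n$ tuples. For a query $h:\mathcal X^M\to[0,1]$ with mean $p$ under $p_\sigma$, it returns a value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

\begin{theorem}\label{th:lower}
Let $\sigma$ be uniform and $\eps=1/(4B)$. The learner knows $p_U$, $\pi_+$ and the family $(p_\sigma)$, and may output any classifier. Its risk exceeds $\eps$ with probability at least $1/2$ in each of the following cases.
\begin{enumerate}
\item It receives $n\le c\,d\log(1/\eps)/\eps^q$ independent tuples from $p_\sigma$.
\item For some $1\le t\le d/B$, it makes at most $e^t/10$ queries to a suitable $\mathrm{VSTAT}(n)$ oracle with
$n\le c\big(\sqrt{D/t}\,/\eps\big)^q$.
\end{enumerate}
\end{theorem}

With property 4 of Lemma \ref{lem:hard}, the first case shows that the dependence of $N$ on $d$ and $\eps$ in Theorem \ref{th:vc} is optimal, including the logarithm. In the second case we may take $t=\log^2D$ once $D\ge B^2\log^2D$. A learner with polynomially many queries then needs $n=\tilde\Omega((\sqrt D/\eps)^q)$, which is the bound of Theorem \ref{th:sdp}. Neither statement depends on $\pi_+$ being close to one. Adding a negative point of mass $1/2$ that occurs in no tuple only halves the error threshold.

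Fix $B$ and let $D$ grow. Under $p_{MDP}$, minimizing the empirical version of \eqref{eq:ure} cell by cell learns this class from $O(D)$ tuples. After an annotator discards at most a fraction $8M\eps$ of the tuples, $O(D)$ tuples still determine the target, but efficient statistical query learners need $\tilde\Omega(D^{q/2})$.

\subsection{Hardness for General Algorithms}
Let $\mathsf P:\{0,1\}^q\to\{0,1\}$ be a predicate that takes different values at some pair of complementary inputs. Fix a hidden assignment to $d$ Boolean variables. A \emph{planted $\mathsf P$-sample} consists of $q$ independent uniform literals and the value of $\mathsf P$ at their truth values. This is Goldreich's generator \cite{goldreich} with random negations.

\begin{theorem}\label{th:prg}
Suppose that a polynomial-time learner attains risk at most $\eps$ with probability $0.9$, for every noiseless problem on $2d+1$ points, from any semi-random sample of dominant tuples with $N$ independent groups. Then a polynomial-time algorithm recovers all but $2\eps d$ bits of the hidden assignment from $20\cdot4^qN$ planted $\mathsf P$-samples, with probability at least $0.8$.
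\end{theorem}

The recovered assignment predicts fresh outputs with probability at least $1-2q\eps$. For suitable predicates, such generators are conjectured to remain pseudorandom for $d^{\Omega(q)}$ outputs \cite{applebaum,fpv}. Under that conjecture, every polynomial-time learner needs $N=D^{\Omega(M)}$ to reach a sufficiently small constant error.

\subsection{Necessity of the Assumptions}
The group size cannot be lowered, and the tolerated violation $V\asymp\eps^qN$ cannot be raised.

\begin{theorem}\label{th:nec}
\begin{enumerate}
\item If each dominant tuple is only required to contain $k$ independent draws from $p_+$, then every learner has expected risk at least $1/2$ on some noiseless problem, whatever the sample sizes.
\item For the targets $g_\sigma$ with $\sigma$ uniform and $\eps=1/(4B)$, there is a semi-random sample with $N$ independent groups and $W(g_\sigma)\le C\eps^qN$ on which every learner has risk above $\eps$ with probability at least $1/2$.
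\end{enumerate}
\end{theorem}

\section{Conclusion}
Dominance supports consistent learning even when almost all tuple data are adversarial. The optimal number of genuine tuples is $\Theta(d\log(1/\eps)/\eps^q)$. For linear-in-parameter models, $\tilde O((\sqrt D/\eps)^q)$ suffice in polynomial time, which matches the statistical query lower bound. Hardness for general algorithms remains conditional, and the noisy guarantees compete with a constant multiple of the best risk. It is open whether the rate of Theorem \ref{th:sdp} extends to conditionally independent groups when $M\ge4$.

\section{Appendix}
We use two published results. The first follows from the relative deviation inequalities of Vapnik and Chervonenkis \cite[Section 5.1]{bbl} and Sauer's lemma.

\begin{fact}\label{f:vc}
Let a class of sets have VC dimension at most $d$, and let $\alpha\le1/2$. Let $\hat P$ be the empirical measure of at least $C(d\log(1/\alpha)+\log(1/\delta))/\alpha$ independent draws from $P$. With probability at least $1-\delta$, every set $A$ in the class satisfies $P(A)\le2\hat P(A)+\alpha$ and $\hat P(A)\le2P(A)+\alpha$.
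\end{fact}

The second is \cite[Theorem I]{tropp}, applied after centering. Centering does not increase the variance term, and it increases the last term by a factor of at most $4$. Matrix norms are spectral norms.

\begin{fact}\label{f:mat}
Let $S_i$ be independent random $d_1\times d_2$ matrices, and let $\nu=\max\{\|\sum_i\E S_iS_i^\top\|,\|\sum_i\E S_i^\top S_i\|\}$. Then
\[
\E\Big\|\sum_i(S_i-\E S_i)\Big\|^2\lesssim \nu\log(d_1+d_2)+\log^2(d_1+d_2)\;\E\max_i\|S_i\|^2 .
\]
\end{fact}

\subsection{Proof of Lemma \ref{lem:cover}}
In the first case, $\Gamma(A^q)=\E_\theta[p_\theta(A)^q]\ge p_+(A)^q$ by Jensen's inequality.

In the second case, let $K$ be the transition operator on $L^2(p_+)$. Let $p=p_+(A)>0$ and $e=\one_A/\sqrt p$. We have
\[
\langle\one_A,K\one_A\rangle=p^2+\langle\one_A-p,K(\one_A-p)\rangle\ge p^2 .
\]
The operator $K_A=\one_AK\one_A$ is positive semidefinite. Jensen's inequality for its spectral measure gives
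\[
\Gamma(A^q)=p\langle e,K_A^{q-1}e\rangle\ge p\langle e,K_Ae\rangle^{q-1}\ge p^q .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{th:vc}}
Put $\alpha=\eps/15$. The pattern of $A_g^q$ on $s$ groups is determined by the values of $g$ at $qs$ points. By Sauer's lemma, these sets have VC dimension $O(d\log(2q))$.

Each genuine group in $A_{\hat g}^q$ contributes $1$ to $W(\hat g)$. Hence the empirical measure of $A_{\hat g}^q$ is at most $V/N\le\alpha^q$. Fact \ref{f:vc} at level $\alpha^q$ and \eqref{eq:cover} give $p_+(A_{\hat g})^q\le3\alpha^q$, so $p_+(A_{\hat g})\le2\alpha$.

Attach hidden labels to the unlabeled points. Let $\mathrm{FN}(g)=\Pr(g=-1,y=+1)$ and $\mathrm{FP}(g)=\Pr(g=+1,y=-1)$, and let hats denote frequencies in the unlabeled sample. Apply Fact \ref{f:vc} at level $\alpha$ to both families of events. Then $\mathrm{FN}(\hat g)\le2\alpha$ and $\widehat{\mathrm{FN}}(\hat g)\le5\alpha$.

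The objective in \eqref{eq:erm} equals $n_U(\widehat{\mathrm{FN}}(g)-\widehat{\mathrm{FP}}(g))$ plus a term that does not depend on $g$. Since $g^*$ is admissible,
\[
\widehat{\mathrm{FP}}(\hat g)\le\widehat{\mathrm{FP}}(g^*)+\widehat{\mathrm{FN}}(\hat g)\le2R(g^*)+6\alpha .
\]
Thus $R(\hat g)\le2\alpha+2(2R(g^*)+6\alpha)+\alpha=4R(g^*)+\eps$. The three applications of Fact \ref{f:vc}, each with failure probability $\delta/3$, concern only the groups and the unlabeled sample. The adversary does not affect them. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:weight}}
Expectations are under $p_+$. Almost surely $\phi$ lies in the range of $\E\phi\phi^\top$. We work in that subspace and set $\gamma=0$ on the exceptional set. Define
\[
\omega_0=1,\qquad \Sigma_j=\E[\omega_j\phi\phi^\top],\qquad t_j=\phi^\top\Sigma_j^{-1}\phi,\qquad \omega_{j+1}=\min\{1,L/t_j\},
\]
where $L=D/\alpha$. Each $\omega_j$ is strictly positive, so each $\Sigma_j$ is invertible.

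We have $\omega_1\le\omega_0$. If $\omega_{j+1}\le\omega_j$, then $\Sigma_{j+1}\preceq\Sigma_j$, so $t_{j+1}\ge t_j$ and $\omega_{j+2}\le\omega_{j+1}$. Hence $\omega_j$ decreases to a limit $\omega$, and $\Sigma_j$ tends to $\Sigma=\E[\omega\phi\phi^\top]$. Moreover,
\[
L\,p_+(\omega_{j+1}<1)\le\E[\omega_{j+1}t_j]\le\E[\omega_jt_j]\le D .
\]
The events $\{\omega_j<1\}$ increase to $\{\omega<1\}$, so $p_+(\omega<1)\le\alpha$.

Since $\omega_{j+1}t_j\le L$, we have $\omega_{j+1}\phi\phi^\top\preceq L\Sigma_j$. In the limit, $\omega\phi\phi^\top\preceq L\Sigma$. Put $\gamma=\sqrt\omega$. Then $\gamma\phi$ lies in the range of $\Sigma$, which we identify with $\mathbb R^{D'}$. The vectors $u=\gamma\Sigma^{-1/2}\phi$ and $v=\Sigma^{1/2}w$ have the required properties. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:cert}}
Write $P\cle P'$ when $P'-P\in\mathcal K$. This implies $\pE P\le\pE P'$. Inequalities $0\cle P_1\cle P_1'$ and $0\cle P_2\cle P_2'$ can be multiplied if the degrees of their certificates sum to at most $2q$, because
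\[
P_1'P_2'-P_1P_2=(P_1'-P_1)P_2'+P_1(P_2'-P_2).
\]
For a matrix $A$ and a vector $z$ of polynomials, $\|A\|\|z\|^2\pm z^\top Az$ are sums of squares.

Let $F(x)=\langle v,u(x)\rangle=\gamma(x)f_w(x)$. At every observed instance, $0\cle F\cle f_w\cle1$ in degree $1$ and $F^2\cle F$ in degree $2$. Also $\|\mu\|\le1$ and $\E\|u\|^2\le D$. With $L=D/\alpha$, the assumption on $N$ gives
\begin{equation}\label{eq:N}
\Lambda D^{q/2}/N\le\alpha^q,\qquad \Lambda L^q\le ND^{q/2}.
\end{equation}
All matrices below have dimensions at most $ND^q$, so the logarithm in Fact \ref{f:mat} is $O(\Lambda)$. We use Markov's inequality at most five times, each with failure probability $0.01$.

\medskip\noindent\textbf{Step 1: the second moment is controlled by the first.}
Let $\hat\mu$ and $\hat\Sigma$ be the averages of $u$ and $uu^\top$ over the first members of the $N$ groups. These members are i.i.d.\ from $p_+$. Since $q\ge2$, Fact \ref{f:mat} and \eqref{eq:N} give
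\[
\E\|\hat\mu-\mu\|^2\le D/N\le\alpha^2,\qquad \E\|\hat\Sigma-I\|^2\lesssim\Lambda L/N+(\Lambda L/N)^2\lesssim\alpha .
\]
As $\alpha$ is small, we may assume $\|\hat\mu-\mu\|^2\le\alpha$ and $\hat\Sigma\succeq I/2$. Using $F^2\cle F$,
\[
Q\cle2v^\top\hat\Sigma v\cle2\langle\hat\mu,v\rangle\cle2m+Q/2+2\alpha .
\]
Hence $Q\cle4(m+\alpha)$. Put $\lambda=m+2\alpha$. Since $\lambda^2-m^2=4\alpha(m+\alpha)$, we obtain
\begin{equation}\label{eq:loc}
0\cle Q\cle4\lambda,\qquad 0\cle m^2\cle\lambda^2,
\end{equation}
all with certificates of degree $2$.

\medskip\noindent\textbf{Step 2: reduction to a deviation bound.}
Write $Z_s=(Z_s^1,\dots,Z_s^q)$, and define
\[
T=\frac1N\sum_{s=1}^N\prod_{i=1}^qF(Z_s^i),\qquad \Delta=T-m^q .
\]
Each product in $T$ is a distinct term of \eqref{eq:W}, multiplied by a number in $[0,1]$. Therefore $0\cle T\cle W(f_w)/N$ in degree $q$, and $\pE[T^2]\le\alpha^{2q}$. The adversarial terms of \eqref{eq:W} play no further role.

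Let $r=\lfloor q/2\rfloor$. For independent groups, Steps 3 and 4 show that $\Delta^2\cle C\eta(\alpha,\lambda)$, where
\begin{equation}\label{eq:eta}
\eta(\alpha,\lambda)=\begin{cases}\alpha^q\lambda^q,&q=2r,\\ \alpha^q\lambda^q+\alpha^{3r+1}\lambda^{r+1}+\alpha\lambda^{2q-1},&q=2r+1.\end{cases}
\end{equation}
Assume this for now. Since $m^{2q}\cle2T^2+2\Delta^2$, we get $\pE[P(m)]\le0$ for
\[
P(t)=t^{2q}-2\alpha^{2q}-2C\eta(\alpha,t+2\alpha).
\]
This polynomial is homogeneous of degree $2q$ in $(t,\alpha)$ and monic in $t$. So there is a constant $C'$ such that $P(t)-\alpha^{2q-1}(t-C'\alpha)\ge0$ for all real $t$. A nonnegative univariate polynomial is a sum of squares, and $m$ is linear in $w$. It follows that $\pE[m]\le C'\alpha$. Then \eqref{eq:loc} gives $\pE[Q]\lesssim\alpha$.

\medskip\noindent\textbf{Step 3: the case $q=2r$.}
Let $a_s$ be the tensor product of $u(Z_s^i)$ over $1\le i\le r$, and let $b_s$ be the product over $r<i\le2r$. These vectors are independent and have identity second moment matrices. Their squared norms are at most $L^r$ and have mean at most $D^r$. We have $\Delta=\langle v^{\otimes r},Av^{\otimes r}\rangle$ with $A=\frac1N\sum_s(a_sb_s^\top-\E a_sb_s^\top)$. Fact \ref{f:mat} and \eqref{eq:N} give
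\[
\E\|A\|^2\lesssim\Lambda D^r/N+\Lambda^2L^q/N^2\le2\alpha^q .
\]
By Markov's inequality and \eqref{eq:loc}, $\Delta^2\cle\|A\|^2Q^q\cle C\alpha^q\lambda^q$.

\medskip\noindent\textbf{Step 4: the case $q=2r+1$.}
Here $r\ge1$. Define $a_s,b_s$ as before, and let $u_s=u(Z_s^q)$. For $j\le D'$ put
\[
Y_{sj}=u_{sj}a_sb_s^\top-\E[u_{sj}a_sb_s^\top],\qquad P_{sj}=\langle v^{\otimes r},Y_{sj}v^{\otimes r}\rangle .
\]
Then $N\Delta=\sum_jv_j\sum_sP_{sj}$. Lagrange's identity yields
\begin{equation}\label{eq:cs}
N^2\Delta^2\cle Q\sum_j\Big(\sum_sP_{sj}\Big)^2=Q\,\langle v^{\otimes2r},Hv^{\otimes2r}\rangle+Q\sum_{s,j}P_{sj}^2,
\end{equation}
where $H=\sum_{s\ne t}\sum_jY_{sj}\otimes Y_{tj}$.

\emph{The off-diagonal term.} For $S\subseteq\{1,\dots,N\}$, let $H_S$ be the part of $H$ with $s\in S$ and $t\notin S$. Then $H$ is $4$ times the average of $H_S$ over all $S$, so it suffices to bound $\E\|H_S\|$ for fixed $S$. Put $G_j=\sum_{s\in S}Y_{sj}$ and $G(\xi)=\sum_j\xi_jG_j$. Given the groups indexed by $S$, the matrix $H_S$ is the centered sum of the independent matrices
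\[
X_t=G(u_t)\otimes a_tb_t^\top,\qquad t\notin S .
\]
Their variance parameter is at most $ND^r\max\{\|\sum_jG_jG_j^\top\|,\|\sum_jG_j^\top G_j\|\}$.

The first of these norms is the squared norm of $[G_1\ \cdots\ G_{D'}]$, which is the centered sum of the matrices $a_s(u_s\otimes b_s)^\top$ over $s\in S$. Fact \ref{f:mat} and \eqref{eq:N} give
\[
\E\Big\|\sum_jG_jG_j^\top\Big\|\lesssim\Lambda ND^{r+1}+\Lambda^2L^q\lesssim\Lambda ND^{r+1}.
\]
The second norm obeys the same bound by symmetry.

Next, $\|X_t\|^2\le L^{2r}\|G(u_t)\|^2$. Given $(u_t)_{t\notin S}$, the block diagonal matrix $\bigoplus_tG(u_t)$ is the centered sum of the independent matrices $\bigoplus_t\langle u_s,u_t\rangle a_sb_s^\top$ over $s\in S$. These have norm at most $L^{r+1}$ and variance parameter at most $NLD^r$. Hence
\[
\E\max_t\|X_t\|^2\lesssim L^{2r}\big(\Lambda NLD^r+\Lambda^2L^{2r+2}\big)=\Lambda L^q\,ND^r+(\Lambda L^q)^2\lesssim N^2D^q .
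\]
We now apply Fact \ref{f:mat} conditionally to $H_S$ and take expectations:
\[
\E\|H_S\|^2\lesssim\Lambda\cdot ND^r\cdot\Lambda ND^{r+1}+\Lambda^2N^2D^q\lesssim\Lambda^2N^2D^q .
\]
So $\E\|H\|/N^2\lesssim\Lambda D^{q/2}/N\le\alpha^q$. By Markov's inequality and \eqref{eq:loc},
\[
Q\,\langle v^{\otimes2r},Hv^{\otimes2r}\rangle\cle\|H\|Q^q\cle CN^2\alpha^q\lambda^q .
\]

\emph{The diagonal term.} Put $F_s=\prod_{i\le2r}F(Z_s^i)$. In degree $4r$ we have $F_s^2\cle F_s$, and therefore
\[
\sum_jP_{sj}^2=\|F_su_s-m^{2r}\mu\|^2\cle2\|u_s\|^2F_s+2m^{4r}.
\]
Let $A'=\frac1N\sum_s\|u_s\|^2a_sb_s^\top$ and $\beta=\|A'-\E A'\|$. Then
\[
\frac1N\sum_s\|u_s\|^2F_s=\langle v^{\otimes r},A'v^{\otimes r}\rangle\cle Dm^{2r}+\beta Q^r .
\]
Since $\E\|u\|^4\le LD$, Fact \ref{f:mat} and $N\ge\Lambda D^{r+1/2}\alpha^{-2r-1}$ give
\[
\frac{\E\beta^2}{N^2}\lesssim\frac{\Lambda LD^{r+1}}{N^3}+\frac{\Lambda^2L^{2r+2}}{N^4}\le2\alpha^{6r+2}.
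\]
By Markov's inequality we may assume $\beta/N\lesssim\alpha^{3r+1}$. Also $D/N\le\alpha^q$ and $1/N\le\alpha$. Using \eqref{eq:loc},
\[
\frac Q{N^2}\sum_{s,j}P_{sj}^2\cle\frac{2Q}N\big(Dm^{2r}+\beta Q^r+m^{4r}\big)\cle C\eta(\alpha,\lambda).
\]
Every certificate here has degree at most $4r+2=2q$. Together with \eqref{eq:cs}, this proves the bound assumed in Step 2.

\medskip\noindent\textbf{Step 5: conditionally independent groups with $q=2$.}
Step 1 and the bound $\pE[T^2]\le\alpha^{4}$ remain valid. The latter implies $\pE[T]\le\alpha^2$. Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and the second moment matrix of $u$ under $p_\theta$. Put
\[
\omega_\theta=\frac1{1+\operatorname{tr}\Sigma_\theta/D},\qquad A=\frac1N\sum_s\omega_{\theta_s}u(Z_s^1)u(Z_s^2)^\top .
\]
Since $\omega_\theta\le1$, we have $v^\top Av\cle T$. Since $\E[1/\omega_\theta]\le2$, the Cauchy--Schwarz inequality gives $\E A=\E[\omega_\theta\mu_\theta\mu_\theta^\top]\succeq\mu\mu^\top/2$.

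Each summand has norm at most $L$, and both of its second moment matrices equal $\E[\omega_\theta^2(\operatorname{tr}\Sigma_\theta)\Sigma_\theta]\preceq DI$. By Fact \ref{f:mat} and \eqref{eq:N}, $\E\|A-\E A\|^2\lesssim\alpha^2$. Markov's inequality then gives $m^2\cle2T+C\alpha Q$. Consequently
\[
(\pE m)^2\le\pE[m^2]\le2\alpha^2+4C\alpha(\pE m+2\alpha).
\]
Thus $\pE[m]\lesssim\alpha$, and $\pE[Q]\lesssim\alpha$ by \eqref{eq:loc}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sdp}}
Let $\alpha$ be a sufficiently small constant multiple of $\eps$. With $C$ large, the hypotheses of Lemma \ref{lem:cert} hold and $n_U\ge100D/\alpha$. Evaluation at $w^*$ is a feasible functional. Let $\pE$ be the functional found by the method, and put $\bar f=f_{\bar w}$. At every observed instance, $\bar f(x)=\pE[f_w(x)]\in[0,1]$.

Attach hidden labels $y_i$ to the unlabeled points, and define
\[
S_+(f)=\frac1{n_U}\sum_{y_i=+1}f(x_i^U),\qquad S_-(f)=\frac1{n_U}\sum_{y_i=-1}\big(1-f(x_i^U)\big).
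\]
Let $\zeta$ be the fraction of unlabeled points that are positive and have $\gamma<1$. Let $\xi=\frac1{n_U}\sum_{y_i=+1}u(x_i^U)-\pi_+\mu$. Then $\E\zeta\le\alpha$ and $\E\|\xi\|^2\le D/n_U\le\alpha$. With probability $0.98$, both $\zeta$ and $\|\xi\|^2$ are at most $100\alpha$.

At observed instances, $f_w(x)\cle F(x)+\one[\gamma(x)<1]$. Therefore
\[
S_+(f_w)\cle\zeta+\pi_+m+\langle\xi,v\rangle\cle\zeta+\pi_+m+(\|\xi\|^2+Q)/2 .
\]
Applying $\pE$ and Lemma \ref{lem:cert} gives $S_+(\bar f)\lesssim\alpha$.

The objective equals $n_U(S_+-S_-)$ plus a constant. Comparing with $f^*$,
\[
S_-(\bar f)\le S_-(f^*)+S_+(\bar f)+1/n_U .
\]
Let $R^*=\E|f^*(x)-\one[y=-1]|$ and $e^*=\E S_-(f^*)\le R^*$. The variance of $S_-(f^*)$ is at most $e^*/n_U$. By Chebyshev's inequality, $S_-(f^*)\le2e^*+\alpha$ except with probability $1/(4n_U\alpha)\le0.01$.

Each unlabeled point misclassified by $\hat g_{SDP}$ contributes at least $1/(2n_U)$ to $S_+(\bar f)+S_-(\bar f)$. So the empirical error is at most $4R^*+O(\alpha)$. Thresholds of the functions $f_w$ have VC dimension at most $D+1$. Fact \ref{f:vc} with $\delta=0.01$ now gives $R(\hat g_{SDP})\le8R^*+O(\alpha)\le8R^*+\eps$. The failure probabilities sum to at most $0.09$. \hfill$\square$

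\subsection{Proof of Lemma \ref{lem:hard}}
At a negative point, $\psi_\sigma=1$. At a positive point, $\psi_\sigma=-\rho/(1-\rho)$ and $1-\psi_\sigma=1/(1-\rho)$. So only sets $S$ that contain all negative positions contribute to $\Psi_\sigma$. For a tuple with $j$ negatives, $\Psi_\sigma=0$ if $j>k$. Otherwise
\[
\Psi_\sigma=\frac{s_j}{(1-\rho)^{M-j}},\qquad s_j=\sum_{i=0}^{k-j}\binom{M-j}i(-\rho)^i .
\]
Since $M\rho\le1/4$, the terms of this alternating sum decrease in absolute value. Both $s_j$ and $(1-\rho)^{M-j}$ therefore lie in $[1-M\rho,1]$.

The sum defining $\mathrm{Dom}$ would equal $1$ if it ran over all $S$. Subtracting the terms with $|S|\ge q$ and expanding gives
\begin{equation}\label{eq:fourier}
\Psi_\sigma=1+\sum_{|S|\ge q}\kappa_S\prod_{i\in S}\psi_\sigma(x^i),\qquad|\kappa_S|\le2^M .
\end{equation}
As $\E_{p_U}\psi_\sigma=0$, the total mass is $1$, and integrating out all but $k$ positions leaves the density $1$. This proves property 2. Property 1 follows with retention probability $(1-M\rho)\Psi_\sigma\in[(1-M\rho)^2,1]$.

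Put $\chi=\E_{p_U}[\psi_\sigma\psi_{\sigma'}]$, so $|\chi|\le1$. By \eqref{eq:fourier}, the inner product in property 3 equals $\sum_{|S|\ge q}\kappa_S^2\chi^{|S|}$. Its absolute value is at most $8^M|\chi|^q$.

Finally, $\Psi_\sigma$ depends only on the labels. Given the labels, the positives are thus i.i.d.\ from $p_+$, and the first $q$ positives of a tuple form an independent group. For odd $M$ every dominant tuple has $q$ positives. In general a tuple is entirely positive with probability $s_0\ge3/4$. By Chebyshev's inequality, fewer than $N$ of $100N$ tuples are entirely positive with probability below $0.01$. On that event, append $N$ tuples drawn from $p_+^{\otimes M}$. The result is a semi-random sample, which proves property 4. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}
\noindent\textbf{A fixed classifier rarely succeeds.}
If $R(g)\le\eps$, then $|A_g\triangle A_{g_\sigma}|\le d/4$. Hence $|A_g|\le5d/4$ and $|A_g\cap A_{g_\sigma}|\ge3d/4$. For a fixed $g$ with $|A_g|\le5d/4$, the size of the intersection is a sum of independent Bernoulli variables with mean at most $5d/(4B)$. The Chernoff bound and $B\ge125$ give
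\begin{equation}\label{eq:small}
\Pr_\sigma\big(R(g)\le\eps\big)\le\Big(\frac{5e}{3B}\Big)^{3d/4}\le B^{-d/2}\le0.09 .
\end{equation}

\noindent\textbf{Case 1.}
We have $\E_{p_U}\psi_\sigma^2=\rho/(1-\rho)$. By Lemma \ref{lem:hard},
\[
\mathrm{KL}(p_\sigma\,\|\,p_U^{\otimes M})\le\E_0(\Psi_\sigma-1)^2\le C\rho^q .
\]
Compare the true experiment with one in which the tuples come from $p_U^{\otimes M}$, independently of $\sigma$. There the success probability is at most $B^{-d/2}$, by \eqref{eq:small}. If $p$ is the true success probability, the data processing inequality gives
\[
p\cdot\frac d2\log B-\log2\le Cn\rho^q .
\]
Now $2\log2/\log125<0.29$. So $p\le1/2$ when $c$ is small.

\medskip\noindent\textbf{Case 2.}
If $\sigma$ and $\sigma'$ agree in $J$ coordinates, then
\[
\chi(\sigma,\sigma')=\E_{p_U}[\psi_\sigma\psi_{\sigma'}]=\frac{\rho(J-d\rho)}{d(1-\rho)^2}.
\]
For fixed $\sigma$ and uniform $\sigma'$, the variable $J$ is binomial with parameters $d$ and $\rho$. Bernstein's inequality bounds the $L^{qt}$ norm of $J-d\rho$ by a constant times $\sqrt{d\rho qt}+qt$. Since $t\le d\rho$, it follows that
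\[
\big\|\,|\chi(\sigma,\cdot)|^q\big\|_{L^t}\lesssim\vartheta,\qquad\text{where }\vartheta=\big(\rho\sqrt{t/D}\big)^q .
\]
Let $\mathcal A$ be a set of values of $\sigma$ with probability at least $e^{-t}$, and let $\Psi_{\mathcal A}=\E[\Psi_\sigma\mid\sigma\in\mathcal A]$. By H\"older's inequality, the conditional mean of $|\chi(\sigma,\cdot)|^q$ on $\mathcal A$ is at most $e$ times its $L^t$ norm. Property 3 of Lemma \ref{lem:hard} gives $\E_0(\Psi_{\mathcal A}-1)^2\le C\vartheta$.

Fix a query $h$, and let $p_0=\E_0h$ and $p=\E_0[h\Psi_\sigma]$. Replacing $h$ by $1-h$ if necessary, assume $p_0\le1/2$. Put $\tau=\frac14\sqrt{p_0/n}$. Suppose that $\mathcal A=\{\sigma:p-p_0>\tau\}$ has probability at least $e^{-t}$. Then
\[
\tau<\E_0[h(\Psi_{\mathcal A}-1)]\le\sqrt{Cp_0\vartheta}.
\]
This is impossible when $n\le1/(16C\vartheta)$, which holds for small $c$. The same argument applies to $p_0-p$. Hence $|p-p_0|\le\tau$ except with probability $2e^{-t}$.

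When $|p-p_0|\le\tau$, the value $p_0$ is a valid answer. Indeed, if $p_0\le16/n$, then $\tau\le1/n$. Otherwise $\tau\le p_0/16$, so $p(1-p)\ge p_0/16$ and $\tau\le\sqrt{p(1-p)/n}$.

Let the oracle return $p_0$ whenever that is valid, and $p$ otherwise. Fix the learner's random bits, and consider the run in which every answer is $p_0$. Its queries and its output do not depend on $\sigma$. The true run differs from it with probability at most $(e^t/10)\cdot2e^{-t}=0.2$. By \eqref{eq:small}, the success probability is at most $0.29$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:prg}}
The domain consists of the $2d$ literals and an extra positive point $x_0$. A literal is positive when it is true. Let $p_U$ be uniform on the literals, so that the reduction can generate unlabeled data itself.

Consider a planted sample with hidden truth values $\mathbf t\in\{0,1\}^q$ and observed bit $\mathsf P(\mathbf t)$. Draw $\mathbf z$ uniformly from the inputs at which $\mathsf P$ takes the other value. Negate the $i$th literal whenever $z_i=1$, and append $M-q$ copies of $x_0$. The new literals have truth values $\mathbf t\oplus\mathbf z\ne\mathbf0$. So the tuple has at most $q-1=k$ negatives and is dominant.

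The underlying variables are uniform and independent of $(\mathbf t,\mathbf z)$. Given that $\mathbf z$ is the complement of $\mathbf t$, the new literals are therefore i.i.d.\ from $p_+$. By the assumption on $\mathsf P$, this event has probability at least $4^{-q}$. By Chebyshev's inequality, $20\cdot4^qN$ samples yield $N$ independent groups except with probability $0.06$. As in Lemma \ref{lem:hard}, outside this event the data coincide with a semi-random sample.

The learner thus misclassifies at most $2\eps d$ literals with probability at least $0.84$. Set each variable to the predicted truth value of its unnegated literal. \hfill$\square$

\subsection{Proof of Theorem \ref{th:nec}}
For the first claim, let $p_U$ be uniform on $\{1,\dots,d\}\times\{1,2\}$, and add a positive point $x_0$ of mass zero. In each row, make one uniformly chosen point negative. Draw $k$ independent positives, and add to each the other point of its row. Append $x_0$ if $M$ is odd, and shuffle. The tuple is dominant, and its law does not depend on the target. Averaged over targets, every learner has risk $1/2$.

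For the second claim, draw $100N$ tuples from $p_U^{\otimes M}$. Then $\E W(g_\sigma)=100N\binom Mq\rho^q$. By Markov's inequality, $W(g_\sigma)\le C\eps^qN$ except with probability $0.01$. Each tuple is entirely positive with probability at least $3/4$, so at least $N$ of them are, except with probability $0.01$. Both exceptional events depend only on the labels. If either occurs, replace the data by $N$ tuples from $p_+^{\otimes M}$.

The result is a semi-random sample with the stated properties. With probability at least $0.98$ it equals a sample that is independent of $\sigma$. By \eqref{eq:small}, the success probability is at most $0.11$. \hfill$\square$

\end{document}
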